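# DENSITY OF LIMITING NORMALS TO BOUNDED SETS: A CHARACTERIZATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine the real Banach spaces in which the Bishop–Phelps density theorem holds for all nonempty closed bounded sets, once support functionals are replaced by limiting normals (weak-star cluster points of Fréchet $\varepsilon$-normals). They are described by a new topology, which lies between the weak and norm topologies and equals the latter exactly in Asplund spaces. The class contains the Asplund spaces and the spaces with the Radon–Nikodým property. Every separable space outside it, such as $L^1[0,1]$ or $C[0,1]$, contains a nonempty closed bounded set with no nonzero normal. For Fréchet normals themselves we obtain a necessary condition and a sufficient one, which we do not prove equivalent.

## 1. INTRODUCTION

Bishop and Phelps [1] proved two theorems on a closed convex subset of a Banach space $X$. Its support points are dense in its boundary and, if the set is bounded, its support functionals are dense in $X^*$.

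The nonconvex theory of the first theorem is well understood. Mordukhovich and Shao [15], building on Fabian [10], characterized Asplund spaces by the extremal principle. They deduced that in such spaces the points with a nonzero Fréchet normal are dense in the boundary of every closed set. This consequence again characterizes Asplund spaces; see [11, 14]. Accordingly, later forms of the extremal principle use Fréchet normals in Asplund spaces and turn to the larger Clarke cone elsewhere; see, e.g., [4, 5].

The second theorem points to a different class. The functionals that attain their supremum are dense for every nonempty closed bounded set exactly when $X$ has the Radon–Nikodým property; see Huff and Morris [13], Bourgain [3], and Stegall [17]. Thus the *normals* to every such set are dense both in Asplund spaces and in spaces with the Radon–Nikodým property. The known reasons are unrelated, being smoothness in one case and dentability in the other. To our knowledge, the spaces in which normals are always dense have not been identified.

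We identify them for the limiting normal cone, in the form used for general Banach spaces in [14], except that in nonseparable spaces we allow weak-star cluster points in place of sequential limits. The answer uses a *flow topology*, built from weak convergence at all small scales. It coincides with the norm topology if and only if $X$ is Asplund. Our main result, Theorem 3.2, states that limiting normals to nonempty closed bounded sets are always dense if and only if every nonempty bounded set has arbitrarily small nonempty relatively open subsets in this topology. The same condition characterizes the approximate Fermat rule for coercive lower semicontinuous (l.s.c.) functions. For separable spaces we get a dichotomy: either normals are always dense, or some closed bounded set with nonempty interior has no nonzero normal at all.

For Fréchet normals our result falls short of a characterization. The condition above is necessary, and Theorem 3.3 gives a sufficient condition of the same type. This is enough to settle the Fréchet case for $C(K)$, for $L^1(\mu)$ with $\mu$ $\sigma$-finite, and for $c_0(X)$.

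Several devices come from earlier work. We absorb errors in a small ball as Davis and Phelps [6] did for dentability, and we use a derivation in the manner of Szlenk [18]. Theorem 3.3 follows the iterative scheme of smooth variational principles [2, 8]. For spaces with the point of continuity property it is close to the results on $G_\delta$-embeddings and perturbed minimization in [7, 12].

## 2. NORMALS AND FLOWS

Throughout, $X$ is a real Banach space, $B$ and $B^*$ are the closed unit balls of $X$ and $X^*$, and $B_r(x)=x+rB$. We write $\operatorname{cl}$ for norm closure and $\operatorname{cl}_w$ for weak closure.

Let $\varphi\colon X\to(-\infty,\infty]$ be l.s.c., $x\in\operatorname{dom}\varphi$, and $\varepsilon\ge0$. Put
$$\widehat\partial_\varepsilon\varphi(x):=\Big\{x^*\in X^*\ \Big|\ \liminf_{y\to x}\frac{\varphi(y)-\varphi(x)-\langle x^*,y-x\rangle}{\|y-x\|}\ge-\varepsilon\Big\}.$$
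The *limiting subdifferential* $\partial\varphi(x)$ consists of the weak-star cluster points of bounded sequences $x_k^*\in\widehat\partial_{\varepsilon_k}\varphi(x_k)$, where $\varepsilon_k\to0$, $x_k\to x$, and $\varphi(x_k)\to\varphi(x)$.

For the indicator function of a closed set $\Omega$ these constructions give the set $\widehat N_\varepsilon(x;\Omega)$ of *Fréchet $\varepsilon$-normals* and the cone $N(x;\Omega)$ of *limiting normals*. The elements of $\widehat N_0(x;\Omega)\subset N(x;\Omega)$ are the *Fréchet normals*. If $X$ is separable, bounded subsets of $X^*$ are weak-star metrizable, so $N(x;\Omega)$ is exactly the sequential cone of [14].

We use Ekeland's principle [9] in the following form. If $g$ is l.s.c. and bounded below on a closed set, $g(y)<\infty$, and $\eta>0$, then some $z$ in that set satisfies $g(z)+\eta\|z-y\|\le g(y)$ and minimizes $g+\eta\|\cdot-z\|$ over the set.

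**2.1. Definition.** Let $T$ be a positive integer. A *flow* of duration $T$ is a family of sets $R_t\subset X$, indexed by the rationals $t\in[0,T]$, such that
$$(2.1)\qquad y\in\operatorname{cl}_w\big(R_t\cap B_{t-s}(y)\big)\quad\text{whenever } s<t \text{ and } y\in R_s.$$
A point $x$ *flows to* a set $E$ (in time $T$) if there is such a flow with $x\in R_0$ and $R_T\subset E$. The set of points that flow to $E$ is denoted by $E^\flat$.

All times below are rational. Translates of flows are flows, and so are unions of flows of equal duration. By (2.1), every $y\in R_s$ lies in $\operatorname{cl}_wR_T$ and satisfies $\operatorname{dist}(y,R_T)\le T-s$. If $x\in\operatorname{cl}E$, then the sets $R_t=\{x\}$ for $t<T$ and $R_T=E$ form a flow. Hence
$$(2.2)\qquad \operatorname{cl}E\subset E^\flat\subset\operatorname{cl}_wE.$$

Condition (2.1) can be tested on one functional at a time.

**2.2. Lemma.** *A family $(R_t)$ is a flow if there is $\delta_0>0$ such that*
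$$(2.3)\qquad \sup\{\langle x^*,z-y\rangle\mid z\in R_t\cap B_{t-s}(y)\}\ge0$$
*whenever $0<t-s\le\delta_0$, $y\in R_s$, and $\|x^*\|=1$.*

*Proof.* Fix $s<t$, $y\in R_s$, and $x_1^*,\dots,x_m^*\in B^*$. Put $q(h):=\sum_i\langle x_i^*,h\rangle^2$, and let $\delta:=(t-s)/n\le\delta_0$. Starting from $z_0:=y$, use (2.3) to choose $z_{j+1}\in R_{s+(j+1)\delta}\cap B_\delta(z_j)$ with
$$\langle q'(z_j-y),z_{j+1}-z_j\rangle\le\delta^2 .$$
Then $z_n\in R_t\cap B_{t-s}(y)$ and $q(z_n-y)\le(m+1)n\delta^2$. This tends to $0$ as $n\to\infty$. $\square$

**2.3. Lemma.** *If $x$ flows to $E_1\cup E_2$ in time $T$, then $x$ flows in time $T$ to $E_1$ or to $E_2$.*

*Proof.* For $i=1,2$ let $K_i^0$ be the set of pairs $(y,s)$ with $s<T$ or $y\in E_i$. Let $K_i^{\alpha+1}$ consist of those $(y,s)\in K_i^\alpha$ for which
$$y\in\operatorname{cl}_w\{z\in B_{t-s}(y)\mid (z,t)\in K_i^\alpha\}\quad\text{for all } t\in(s,T].$$
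Take intersections at limit ordinals. Let $\rho_i(y,s)$ be the first $\alpha$ with $(y,s)\notin K_i^\alpha$, and let it be $\infty$ if there is none. The pairs with $\rho_i=\infty$ form a flow whose terminal set is $E_i$.

If $s<T$ and $\rho_i(y,s)\ne\infty$, then $\rho_i(y,s)$ is a successor ordinal. For $s<T$ and a successor $\alpha$, one has $\rho_i(y,s)\le\alpha$ exactly when there are $t>s$ and a weakly open set $W\ni y$ such that
$$(2.4)\qquad \rho_i(z,t)<\alpha\quad\text{for all } z\in W\cap B_{t-s}(y).$$

Let $(R_t)$ be a flow from $x$ to $E_1\cup E_2$, and suppose the lemma fails. Among the pairs $(y,s)$ with $y\in R_s$ and both ranks different from $\infty$, choose one whose pair of ranks $(\alpha_1,\alpha_2)$ is minimal in the coordinatewise order. Necessarily $s<T$. Let $(t_i,W_i)$ satisfy (2.4) for $\rho_i$ and $\alpha_i$, where we may assume $t_1\le t_2$. By (2.1) there is
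$$z\in R_{t_1}\cap B_{t_1-s}(y)\cap W_1\cap W_2 .$$
Then $\rho_1(z,t_1)<\alpha_1$. Also $\rho_2(z,t_1)\le\alpha_2$. This is immediate if $t_1=t_2$. Otherwise it follows from (2.4) with $(t_2,W_2)$, since $B_{t_2-t_1}(z)\subset B_{t_2-s}(y)$. We have contradicted minimality. $\square$

By (2.2), a point cannot flow to the complement of one of its weakly open neighborhoods. Lemma 2.3 therefore gives the following localization property.

(2.5) *If $x$ flows to $E$ in time $T$ and $W\ni x$ is weakly open, then $x$ flows to $E\cap W$ in time $T$, by a flow contained in $\operatorname{cl}_wW$.*

The lemma also shows that the sets with $E^\flat=E$ are the closed sets of a topology. We call it the *flow topology* and denote it by $\tau$. It is translation invariant, and by (2.2) it lies between the weak and norm topologies. Every bounded linear operator $S$ is continuous for the flow topologies. Indeed, if $(R_t)$ is a flow and $L\ge\|S\|$ is a positive integer, then $(S(R_{t/L}))$ is a flow.

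The next two lemmas connect flows with normals and subgradients, one in each direction.

**2.4. Lemma.** *Let $(R_t)$ be a flow of duration $T$, let $\kappa>0$, and put*
$$(2.6)\qquad P:=\operatorname{cl}\bigcup_t(R_t+\kappa tB),\qquad Z:=\operatorname{cl}(R_T+\kappa TB).$$
*Then $\widehat N_\varepsilon(y;P)\subset(1+1/\kappa)\varepsilon B^*$ for all $y\in P\setminus Z$ and $\varepsilon\ge0$.*

*Proof.* Take $y_k\to y$ with $y_k\in r_k+\kappa t_kB$ and $r_k\in R_{t_k}$. Since $\operatorname{dist}(y_k,Z)\le T-t_k$, we may assume that $T-t_k$ is bounded away from $0$.

Let $x^*\in\widehat N_\varepsilon(y;P)$, $\varepsilon'>\varepsilon$, and $v\in B$. Choose a rational $\delta>0$ so small that $t_k+\delta\le T$ for all $k$ and $\langle x^*,\cdot-y\rangle\le\varepsilon'\|\cdot-y\|$ on $P\cap B_{(2+\kappa)\delta}(y)$. Pick $r_k'\in R_{t_k+\delta}\cap B_\delta(r_k)$ with $\langle x^*,r_k'-r_k\rangle\to0$. The points $y_k+r_k'-r_k+\kappa\delta v$ belong to $P$. Passing to the limit gives $\kappa\delta\langle x^*,v\rangle\le\varepsilon'(1+\kappa)\delta$, which proves the lemma. $\square$

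Given $\varphi$ and $\theta>0$, define a transitive relation on $\operatorname{dom}\varphi\times X$ by
$$(2.7)\qquad (y',w')\preceq(y,w)\iff\varphi(y')+\theta\|w'-w\|\le\varphi(y).$$

**2.5. Lemma.** *Let $\theta,\eta>0$, let $\varphi$ be l.s.c., and let $y_0\in\operatorname{dom}\varphi$. Suppose that $\varphi$ is bounded below on $B_{2\eta}(y_0)$ and that*
$$(2.8)\qquad \widehat\partial_\eta\varphi(z)\cap\theta B^*=\emptyset\quad\text{whenever }\|z-y_0\|\le2\eta\text{ and }\varphi(z)\le\varphi(y_0)+\eta .$$
*Then $y_0$ flows to the set $\{y+w\mid (y,w)\preceq(y_0,0),\ \eta\le\|y-y_0\|\le2\eta\}$.*

*Proof.* Let $R_t$ consist of the points $y+w$ such that $(y,w)\preceq(y_0,0)$, $\|y-y_0\|\le2\eta$, and
$$\|y-y_0\|\ge\eta\quad\text{or}\quad\varphi(y)\le\varphi(y_0)-\eta t/4 .$$
Choose $T$ so large that the second alternative is impossible at $t=T$. Since $y_0\in R_0$, it suffices to check (2.3) with $\delta_0=2\eta$.

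Let $y+w\in R_s$ be represented as above, and let $\|x^*\|=1$. If $\|y-y_0\|\ge\eta$, then $y+w\in R_t$ and there is nothing to prove. Otherwise put $\delta:=(t-s)/2\le\eta$. Take $\beta>0$ with $\theta\beta\le\min\{\eta,\eta\delta/2\}$, and set
$$\psi(u):=\tfrac12\big(u+\sqrt{u^2+4\beta^2}\big).$$
Then $\psi(u)\ge u^+$, $\psi(0)=\beta$, and $0<\psi'<1$.

Apply Ekeland's principle on $B_\delta(y)$ to $g:=\varphi+\theta\psi(\langle x^*,y-\cdot\rangle)$. The resulting point $z$ satisfies $\varphi(z)\le g(y)\le\varphi(y_0)+\eta$. If $\|z-y\|<\delta$, then $\theta\psi'(\langle x^*,y-z\rangle)x^*\in\widehat\partial_\eta\varphi(z)$, contrary to (2.8). Hence $\|z-y\|=\delta$. With $c:=\langle x^*,y-z\rangle^+\le\delta$ we obtain
$$\varphi(z)+\theta c\le\varphi(y)+\theta\beta-\eta\delta\le\varphi(y)-\eta(t-s)/4 .$$
Consequently $z+w+cv\in R_t\cap B_{t-s}(y+w)$ for every $v\in B$. Since $\langle x^*,z-y\rangle+c\ge0$, (2.3) follows. $\square$

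**2.6. Proposition.** *The flow topology of $X$ equals the norm topology if and only if $X$ is Asplund. If $X$ is not Asplund, then $0$ flows to a bounded set lying at positive distance from $0$.*

*Proof.* Let $X$ be Asplund, and suppose that $x$ flows to $E$ with $d:=\operatorname{dist}(x,E)>0$. By (2.5) we may assume that the flow lies in a slab $|\langle x^*,\cdot-x\rangle|\le d/8$, where $\|x^*\|=1$. Form the sets (2.6) with $\kappa T=d/8$. Then $P$ contains $x$ and lies in the slab of twice the width, so it has a boundary point within $d/3$ of $x$. Moreover, $\operatorname{dist}(x,Z)\ge7d/8$. By Lemma 2.4, $P$ has no nonzero Fréchet normal near that boundary point. This contradicts [15, Corollary 3.4], quoted in the introduction.

If $X$ is not Asplund, it has an equivalent rough norm [8, Theorem I.5.3]. That is, for some $c>0$,
$$\limsup_{h\to0}\frac{\|x+h\|+\|x-h\|-2\|x\|}{\|h\|}\ge c\quad\text{for all }x\in X.$$
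Renorming changes only the durations of flows, so we may work with this norm. For $\varphi:=-\|\cdot\|$ and $\eta:=c/3$, the sets $\widehat\partial_\eta\varphi(x)$ are all empty. Lemma 2.5 with $y_0=0$ and $\theta=4$ shows that $0$ flows to $\{x\mid 3\eta/4\le\|x\|\le5\eta/2\}$. $\square$

## 3. BISHOP–PHELPS CHARACTERIZATIONS

**3.1. Definition.** A topology on $X$ *fragments bounded sets* if every nonempty bounded set has nonempty relatively open subsets of arbitrarily small diameter. We call $X$ *flow-fragmented* if $\tau$ has this property.

The norm topology always fragments bounded sets. The weak topology does so when $X$ has the point of continuity property (PCP), in particular when $X$ has the Radon–Nikodým property. By Proposition 2.6 and (2.2), *Asplund spaces and spaces with the PCP are flow-fragmented*.

Call a proper l.s.c. function $\varphi$ *coercive* if it is bounded below and the set $\{\varphi<\inf\varphi+\gamma\}$ is bounded for some $\gamma>0$. Here is the main result.

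**3.2. Theorem.** *For a Banach space $X$ the following conditions are equivalent:*

(i) *$X$ is flow-fragmented.*

(ii) *For every nonempty closed bounded set $\Omega\subset X$, the set $\bigcup_{x\in\Omega}N(x;\Omega)$ is norm dense in $X^*$.*

(iii) *Every closed bounded subset of $X$ with more than one point has a limiting normal that is not constant on it.*

(iv) *For every coercive function $\varphi$ on $X$ and every $\theta>0$ there is $x$ such that $\varphi(x)<\inf\varphi+\theta$ and $\partial\varphi(x)\cap\theta B^*\ne\emptyset$.*

*These conditions hold in $X$ if and only if they hold in every separable closed subspace. If $X$ is separable and they fail, then there is a closed bounded set $\Omega\subset X$ with nonempty interior such that $N(x;\Omega)=\{0\}$ for all $x\in\Omega$.*

A linear variant of (i) yields Fréchet normals. Let $\sigma$ be the weakest topology on $X$ that makes every bounded linear operator into a Banach space with separable dual continuous, the target carrying its norm topology. It contains the weak topology, and by Proposition 2.6 it is contained in $\tau$.

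**3.3. Theorem.** *Suppose that $\sigma$ fragments the bounded sets of $X$. Let $\varphi$ be coercive and $\theta>0$. Then there is a convex, $\theta$-Lipschitz, Fréchet differentiable function $g$ on $X$ such that $\varphi+g$ attains its minimum at a point $x$ with $\varphi(x)<\inf\varphi+\theta$. In particular, the Fréchet normals to every nonempty closed bounded set are norm dense in $X^*$.*

Both theorems are proved in Section 4. We first examine the scope of their hypotheses.

**3.4. Proposition.** (a) *For $1\le p<\infty$, an $\ell_p$-sum of flow-fragmented spaces is flow-fragmented. The hypothesis of Theorem 3.3 also passes to such sums.*

(b) *The space $c_0(X)$ is flow-fragmented if and only if $X$ is Asplund.*

(c) *No nonzero space with the Daugavet property is flow-fragmented. This applies to $L^1[0,1]$ and $C[0,1]$.*

*Proof.* (a) Let $A$ be nonempty and bounded, $M:=\sup_A\|x\|$, and $r>0$. For a suitable finite set $F$ of indices, the weakly open set $\{x\mid\sum_{i\in F}\|x_i\|^p>M^p-r^p\}$ meets $A$. On this part of $A$, the component outside $F$ has norm less than $r$. The coordinate projections are continuous for the topologies in question. Shrinking the relatively open set once for each $i\in F$ therefore makes the remaining components vary as little as we wish.

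(b) If $X$ is Asplund, so is $c_0(X)$. Otherwise take a bounded set $E$ with $0\in E^\flat$ and $d:=\operatorname{dist}(0,E)>0$. Let $A$ consist of the finitely supported sequences with entries in $E\cup\{0\}$. Using a coordinate outside its support, each $a\in A$ flows to a subset of $A$ at distance at least $d$ from $a$. So $A$ has no nonempty relatively $\tau$-open subset of diameter less than $d$.

(c) We use the following consequence of the Daugavet property [16]. If $U$ is a nonempty relatively weakly open subset of $B$, then $\sup_{z\in U}\|u+\delta z\|=\|u\|+\delta$ for all $u\in X$ and $\delta>0$. For $x\in B$ and $0\le t\le1$ put
$$R_{2t}:=\{(1-t)x+v\mid \|v\|\le t,\ \|v-x\|>t-1/2\}.$$
To pass from $t$ to $t+\delta$, replace $v$ by $v+\delta z$, where $z\in B$ lies in a prescribed weak neighborhood of $x$ and $\|v-x+\delta z\|>t+\delta-1/2$. The displacement is $\delta(z-x)$, so these sets form a flow of duration $2$. Thus every $x\in B$ flows to $B\setminus B_{1/2}(x)$. $\square$

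By (a) and Theorem 3.3, the Fréchet normals to nonempty closed bounded sets in $\ell_1(c_0)$ are dense in the dual, although this space is not Asplund and fails the PCP.

**3.5. Corollary.** *The Fréchet normals to every nonempty closed bounded set are dense in the dual*

(a) *of $C(K)$, for $K$ compact Hausdorff, if and only if $K$ is scattered;*

(b) *of $L^1(\mu)$, for $\mu$ $\sigma$-finite, if and only if $\mu$ is purely atomic;*

(c) *of $c_0(X)$ if and only if $X$ is Asplund.*

*Each of $C[0,1]$, $L^1[0,1]$, and $c_0(\ell_1)$ contains a closed bounded set with nonempty interior that has no nonzero Fréchet or limiting normal.*

*Proof.* Under the stated conditions the space is Asplund or has the Radon–Nikodým property. In the first case, Ekeland's principle shows that any given functional is an $\varepsilon$-normal at some point. By [15, Corollary 2.3], it is then within $2\varepsilon$ of a Fréchet normal. In the second case Theorem 3.3 applies.

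If $K$ is not scattered, then $C(K)$ contains $C[0,1]$. If $\mu$ is not purely atomic, then $L^1(\mu)$ contains $L^1[0,1]$. The remaining assertions now follow from Proposition 3.4 and Theorem 3.2. $\square$

The flow topology also gives a version of the first Bishop–Phelps theorem, with $\varepsilon$-normals, in every Banach space. It covers all weakly closed sets and, in Asplund spaces, all closed sets.

**3.6. Proposition.** *If $\Omega$ is $\tau$-closed and $\varepsilon>0$, then every boundary point of $\Omega$ is a limit of points at which $\Omega$ has an $\varepsilon$-normal of norm one.*

*Proof.* We may assume $\varepsilon\le1$. Suppose there is no such point in $B_\rho(\overline x)$, where $\overline x$ is a boundary point and $0<\rho\le1/2$. Choose $w$ with $\|w\|\le\varepsilon\rho$ and $\overline x+w\notin\Omega$, and put
$$R_t:=\big(\Omega\cap B_{\rho t}(\overline x)\big)+(1-t)w,\qquad0\le t\le1 .$$
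Let $s<t$, $y\in\Omega\cap B_{\rho s}(\overline x)$, $\|x^*\|=1$, and $\delta:=\rho(t-s)$. Apply Ekeland's principle with constant $\varepsilon$ to $-x^*$ on $\Omega\cap B_\delta(y)$. The resulting point $z$ must satisfy $\|z-y\|=\delta$, so $\langle x^*,z-y\rangle\ge\varepsilon\delta\ge(t-s)\|w\|$. This verifies (2.3). Hence $\overline x+w\in\Omega^\flat=\Omega$, a contradiction. $\square$

We do not know whether Fréchet normals can replace limiting normals in Theorem 3.2(ii) for every flow-fragmented space.

## 4. PROOF OF THE THEOREMS

Theorem 3.2 rests on two lemmas. The first produces subgradients from fragmentation.

**4.1. Lemma.** *Condition* (i) *of Theorem 3.2 implies condition* (iv).

*Proof.* Let $\gamma$ be as in the definition of coercivity, and fix $y_0$ with $\varphi(y_0)<\inf\varphi+\min\{\gamma,\theta\}$. Suppose that $\partial\varphi(y)\cap\theta B^*=\emptyset$ whenever $\varphi(y)\le\varphi(y_0)$.

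For such $y$, let $\eta(y)$ be the supremum of those $\eta\in(0,1]$ for which (2.8) holds with $y$ in place of $y_0$. Such numbers exist. Otherwise there would be $z_k\to y$ with $\varphi(z_k)\to\varphi(y)$ and $x_k^*\in\widehat\partial_{1/k}\varphi(z_k)\cap\theta B^*$, and a weak-star cluster point of $(x_k^*)$ would lie in $\partial\varphi(y)\cap\theta B^*$. Condition (2.8) persists when $\eta$ decreases, and it shows that
$$(4.1)\qquad y_k\to y,\ \ \varphi(y_k)\to\varphi(y)\quad\Longrightarrow\quad\liminf_k\eta(y_k)>0 .$$

Use the relation (2.7), and write $\pi(y,w):=y+w$. Put $a_0:=(y_0,0)$ and $V_0:=X$. Suppose that a pair $a_{k-1}\preceq a_0$ and a $\tau$-open set $V_{k-1}\ni\pi(a_{k-1})$ have been chosen. The set
$$A_k:=\{\pi(a)\mid a\preceq a_{k-1}\}\cap V_{k-1}$$
is nonempty and bounded. By (i) there is a $\tau$-open set $V_k\subset V_{k-1}$ such that $A_k\cap V_k$ is nonempty and has diameter less than $1/k$. Choose $b_k=(y_k,w_k)\preceq a_{k-1}$ with $\pi(b_k)\in V_k$ and
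$$(4.2)\qquad\varphi(y_k)<\inf\{\varphi(y)\mid(y,w)\preceq a_{k-1},\ y+w\in V_k\}+1/k .$$
By Lemma 2.5 and a translation, $\pi(b_k)$ flows to
$$\{y+w\mid(y,w)\preceq b_k,\ \|y-y_k\|\ge\eta(y_k)/2\}.$$
This set meets $V_k$, because $V_k$ is $\tau$-open. We can therefore choose $a_k=(y_k',w_k')\preceq b_k$ with $\pi(a_k)\in V_k$ and
$$(4.3)\qquad\|y_k'-y_k\|\ge\eta(y_k)/2 .$$

We have built a chain $a_0\succeq b_1\succeq a_1\succeq b_2\succeq\cdots$. Its second components form a Cauchy sequence, by (2.7) and the lower bound on $\varphi$. From $b_k$ on, its images under $\pi$ lie in $A_k\cap V_k$, so they form a Cauchy sequence too. Hence $y_k$ and $y_k'$ converge to a common point $\overline y$, and
$$\varphi(\overline y)\le\ell:=\lim_k\varphi(y_k)\le\varphi(y_0).$$

Suppose that $\varphi(\overline y)<\ell$. For large $k$ we then have $\varphi(\overline y)+\theta\|y_k-\overline y\|+1/k<\varphi(y_k)$. Thus $(\overline y,\,w_k+y_k-\overline y)\preceq b_k$, and this pair has the same image under $\pi$ as $b_k$. That contradicts (4.2).

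So $\varphi(y_k)\to\varphi(\overline y)$. But (4.3) gives $\eta(y_k)\to0$, which contradicts (4.1). $\square$

For the converse we need one more notion. A *flow tree* consists of a nonempty family $(x_a)_{a\in\mathcal A}$ in $X$ and sets of *successors* $\mathcal A(a)\subset\mathcal A$ such that each $x_a$ flows to $\{x_b\mid b\in\mathcal A(a)\}$. A *branch* is a sequence $(x_{a_k})$ with $a_{k+1}\in\mathcal A(a_k)$ for all $k$.

**4.2. Lemma.** *Let $Y$ be a separable Banach space containing a bounded flow tree with no norm convergent branch. Then there is a closed bounded set $\Omega\subset Y$ with nonempty interior such that every point of $\Omega$ has a neighborhood $V$ and a constant $C$ with*
$$(4.4)\qquad \|y^*\|\le C\varepsilon\quad\text{for all } y\in\Omega\cap V,\ \varepsilon\ge0,\ y^*\in\widehat N_\varepsilon(y;\Omega).$$
*In particular, $N(y;\Omega)=\{0\}$ for all $y\in\Omega$.*

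*Proof.* We join sets of the form (2.6) so that the terminal part $Z$ of each lies in the interior of their union. The main task is to keep the family locally finite.

Let $(z_i)$ be dense in $Y$. Assign distinct positive integers $n(\nu)$ to the finite sequences $\nu$ of positive integers, so that $n$ increases when a sequence is extended. Put $\delta_\nu:=2^{-n(\nu)}$. For $\nu$ in a tree of such sequences, we construct an open set $U_\nu$, a point $u_\nu\in U_\nu$, and an index $a_\nu\in\mathcal A$. For the empty sequence take any $a_\emptyset$, put $u_\emptyset:=x_{a_\emptyset}$, and let $U_\emptyset$ be the open ball of radius $1/2$ about this point.

*Step 1: the construction.* Suppose that $U_\nu,u_\nu,a_\nu$ are given. The point $x_{a_\nu}$ flows in some time $T_\nu$ to $E_\nu:=\{x_b\mid b\in\mathcal A(a_\nu)\}$. Each $u\in U_\nu$ therefore flows in time $T_\nu$ to $E_\nu+u-x_{a_\nu}$. Apply (2.5) to a weak neighborhood of $u$ defined by functionals norming the vectors $u-z_i$, $i\le n(\nu)$. We may then assume that all points $y$ of this flow satisfy
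$$\|y-z_i\|\ge\|u-z_i\|-\delta_\nu\quad\text{for }i\le n(\nu).$$
The union of these flows over $u\in U_\nu$ is a flow of duration $T_\nu$. Let $P_\nu$ and $Z_\nu$ be the corresponding sets (2.6), with $\kappa=\delta_\nu/T_\nu$. Then $U_\nu\cup Z_\nu\subset P_\nu$ and
$$(4.5)\qquad\operatorname{dist}(z_i,P_\nu)\ge\operatorname{dist}(z_i,U_\nu)-2\delta_\nu\quad\text{for }i\le n(\nu).$$

By paracompactness, $Y$ has a locally finite cover by nonempty open sets of diameter at most $\delta_\nu$. It is countable, since $Y$ is separable. Let $U_{\nu j}$, $j=1,2,\dots$, be its finitely or countably many members that meet $Z_\nu$, and pick $u_{\nu j}\in U_{\nu j}\cap Z_\nu$. This point is within $2\delta_\nu$ of $x_b+u-x_{a_\nu}$ for some $b\in\mathcal A(a_\nu)$ and $u\in U_\nu$. Put $a_{\nu j}:=b$. The offsets $w_\nu:=u_\nu-x_{a_\nu}$ then satisfy
$$(4.6)\qquad\|w_{\nu j}-w_\nu\|\le\operatorname{diam}U_\nu+2\delta_\nu .$$

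Along any chain of successive extensions, the right sides of (4.6) have sum at most $4$. So the offsets are uniformly bounded, and they converge along every infinite chain. Since a flow lies in the weak closure of its terminal set, the set
$$\Omega:=\bigcup_\nu P_\nu$$
is bounded. It contains every $U_\nu$, and hence each $Z_\nu$ lies in its interior.

*Step 2: local finiteness.* Let $Q_\nu$ be the union of the sets $P_\mu$ over all $\mu$ that equal or extend $\nu$. By (4.5),
$$\operatorname{dist}(z_i,U_{\nu j})\ge\operatorname{dist}(z_i,U_\nu)-3\delta_\nu\quad\text{for }i\le n(\nu).$$
Iterating this and (4.5), we get $\operatorname{dist}(z_i,Q_\nu)\ge\operatorname{dist}(z_i,U_\nu)-6\delta_\nu$ for the same $i$. Thus, for any fixed $z\in Y$,
$$(4.7)\qquad\operatorname{dist}(z,U_\nu)\le\operatorname{dist}(z,Q_\nu)+\varepsilon_\nu,\qquad\varepsilon_\nu:=6\delta_\nu+2\min_{i\le n(\nu)}\|z-z_i\| .$$
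Here $\varepsilon_\nu\to0$ along every sequence of distinct indices $\nu$.

Suppose that the family $(P_\nu)$ is not locally finite at $z$. Call $\nu$ *bad* if every neighborhood of $z$ meets $P_\mu$ for infinitely many extensions $\mu$ of $\nu$. The empty sequence is bad.

Let $\nu$ be bad. The family $(U_{\nu j})_j$ is locally finite, so there is $\rho>0$ with $\operatorname{dist}(z,U_{\nu j})\ge2\rho$ for all but finitely many $j$. By (4.7), $\operatorname{dist}(z,Q_{\nu j})\ge\rho$ for all but finitely many $j$. One of the finitely many remaining sequences $\nu j$ must be bad.

We obtain an infinite chain $(\nu_k)$ of bad sequences, each extending the previous one by one term. Since $z\in\operatorname{cl}Q_{\nu_k}$, (4.7) gives $\operatorname{dist}(z,U_{\nu_k})\to0$. Also $\operatorname{diam}U_{\nu_k}\to0$, so $u_{\nu_k}\to z$. Hence the branch $x_{a_{\nu_k}}=u_{\nu_k}-w_{\nu_k}$ converges, contrary to the hypothesis.

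*Step 3: normals.* By Step 2, $\Omega$ is closed, and each of its points has a neighborhood $V$ meeting only finitely many $P_\nu$. Let $y\in V\cap P_\nu$ and $y^*\in\widehat N_\varepsilon(y;\Omega)$. If $y\in Z_\nu$, then $y$ is interior to $\Omega$, and $\|y^*\|\le\varepsilon$. Otherwise Lemma 2.4 applies to $y^*\in\widehat N_\varepsilon(y;P_\nu)$ and gives $\|y^*\|\le(1+T_\nu/\delta_\nu)\varepsilon$. This proves (4.4). $\square$

*Proof of Theorem 3.2.* We follow the order (i) $\Rightarrow$ (iv) $\Rightarrow$ (ii) $\Rightarrow$ (iii) $\Rightarrow$ (i). The first implication is Lemma 4.1.

Assume (iv), and let $\Omega$ be as in (ii). For $x^*\in X^*$, the function $\varphi$ equal to $-x^*$ on $\Omega$ and to $\infty$ elsewhere is coercive, and $\partial\varphi(x)=N(x;\Omega)-x^*$. This gives (ii). Next, (ii) implies (iii), because the functionals that separate two given points form a nonempty open set.

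Now suppose that (i) fails. Then there are a nonempty bounded set $A$ and $r>0$ such that every $a\in A$ lies in the $\tau$-closure $F_a$ of $E_a:=A\setminus B_r(a)$. Define
$$E_a^{0}:=E_a,\qquad E_a^{\alpha}:=\Big(\bigcup_{\beta<\alpha}E_a^{\beta}\Big)^\flat\quad\text{for ordinals }\alpha>0 .$$
These sets increase and eventually equal $F_a$. The *rank* of $x\in F_a$ is the least $\alpha$ with $x\in E_a^\alpha$.

Let $\mathcal A$ consist of the pairs $(x,a)$ with $a\in A$ and $x\in F_a$, and attach the point $x$ to the index $(x,a)$. If $x$ has positive rank, the successors of $(x,a)$ are the pairs $(y,a)$ with $y$ of smaller rank. If $x$ has rank $0$, then $x\in A$, and the only successor is $(x,x)$. This is a flow tree, and it is bounded because $F_a\subset\operatorname{cl}_wA$. Every branch reaches rank $0$ infinitely often, and the points at two consecutive such moments are more than $r$ apart. So no branch converges.

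We next pass to a separable subspace. Let $(R_t)$ be a flow with $x\in R_0$. By (2.1) and Mazur's theorem, each $y\in R_s$ lies in the closed convex hull of a countable subset of $R_t\cap B_{t-s}(y)$. Start from $x$ and add such subsets repeatedly. This yields countable sets $R_t'\subset R_t$ with $x\in R_0'$ that satisfy (2.3). They form a flow by Lemma 2.2.

Thus each index needs only countably many successors and a flow made of countable sets. Starting from one index, we obtain a bounded flow tree without convergent branches in a separable closed subspace $Y$. If $X$ is separable, take $Y=X$.

Let $\Omega\subset Y$ be the set given by Lemma 4.2. It has more than one point, since $Y\ne\{0\}$. Every limiting normal to $\Omega$ in $X$ restricts to a limiting normal in $Y$, and therefore vanishes on $Y$. So (iii) fails both in $X$ and in $Y$. This proves (iii) $\Rightarrow$ (i) and the last assertion of the theorem.

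It also shows that failure in $X$ passes to some separable closed subspace. Conversely, restriction of normals shows that a set violating (iii) in a closed subspace violates it in $X$. $\square$

*Proof of Theorem 3.3.* Let $f$ be coercive, $\alpha>0$, and $r>0$ so small that $\{f<c\}$ is bounded, where $c:=\inf f+\alpha r$. We first find a convex, $2\alpha$-Lipschitz, Fréchet differentiable function $g\ge0$ such that
$$(4.8)\qquad\inf(f+g)<c\quad\text{and}\quad\operatorname{diam}\{f+g<c\}\le4r .$$

The set $A:=\{y+w\mid f(y)+\alpha\|w\|<c\}$ is nonempty and bounded. Finite products of spaces with separable dual have separable dual. The hypothesis therefore provides a point $x=y_0+w_0$ with $f(y_0)+\alpha\|w_0\|<c$, a Banach space $Z$ with separable dual, and an operator $S\colon X\to Z$ such that
$$(4.9)\qquad u\in A,\ \ \|S(u-x)\|<\alpha r\quad\Longrightarrow\quad\|u-x\|\le r .$$

The formula $q(v):=\inf_{w\in X}(\alpha\|w\|+\|v+Sw\|)$ defines a continuous seminorm on $Z$, and $q(Sh)\le\alpha\|h\|$. Since $Z^*$ is separable, every equivalent norm on $Z$ is a uniform limit on the unit ball of equivalent Fréchet smooth norms [8, Chapter II]. So for $\varepsilon>0$ there is such a norm with $q\le|\cdot|\le q+\varepsilon\|\cdot\|$. Put
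$$g(y):=\big(|S(y-x)|^2+\varepsilon^2\big)^{1/2}.$$
This function is convex and Fréchet differentiable. For small $\varepsilon$ it is $2\alpha$-Lipschitz and satisfies $f(y_0)+g(y_0)<c$.

If $f(y)+g(y)<c$, then $f(y)+\alpha\|w\|+\|S(y+w-x)\|<c$ for some $w$. Hence $\|w\|<r$, and (4.9) applies to $u=y+w$. Thus $\|y-x\|\le2r$, which proves (4.8).

Now start with $f_0:=\varphi$. Apply this construction to $f_{k-1}$, with $\alpha_k:=2^{-k-1}\theta$ and $r_k\le1/k$, to obtain $c_k$ and $g_k$, and put $f_k:=f_{k-1}+g_k$. By (4.8), each $f_k$ is coercive, and $r_{k+1}$ can be chosen so small that
$$c_{k+1}=\inf f_k+\alpha_{k+1}r_{k+1}<c_k .$$
The sets $\{f_k\le c_{k+1}\}$, $k\ge1$, are nonempty, closed, and decreasing, and their diameters tend to $0$. Let $\overline x$ be their common point.

The series $g:=\sum_kg_k$ converges at $\overline x$, and the Lipschitz constants of its terms have sum at most $\theta$. Hence $g$ is finite, convex, $\theta$-Lipschitz, and Fréchet differentiable on $X$. From
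$$f_k(\overline x)\le\inf f_k+\alpha_{k+1}r_{k+1}\le\inf(\varphi+g)+\alpha_{k+1}r_{k+1}$$
we see that $\overline x$ minimizes $\varphi+g$. Moreover, $\varphi(\overline x)<c_1<\inf\varphi+\theta$.

Finally, let $\varphi$ equal $-x^*$ on a nonempty closed bounded set $\Omega$ and $\infty$ elsewhere. Then $x^*-g'(\overline x)$ is a Fréchet normal to $\Omega$ at $\overline x$, and it lies within $\theta$ of $x^*$. $\square$

## REFERENCES

1. E. Bishop and R. R. Phelps, *The support functionals of a convex set*, Proc. Sympos. Pure Math., vol. 7, Amer. Math. Soc., Providence, RI, 1963, 27–35.

2. J. M. Borwein and D. Preiss, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc. **303** (1987), 517–527.

3. J. Bourgain, *On dentability and the Bishop-Phelps property*, Israel J. Math. **28** (1977), 265–271.

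4. H. T. Bui and A. Y. Kruger, *About extensions of the extremal principle*, arXiv:1707.07476.

5. N. D. Cuong, A. Y. Kruger, and N. H. Thao, *Sequential extremal principle: refinements and applications*, arXiv:2609.11232.

6. W. J. Davis and R. R. Phelps, *The Radon-Nikodým property and dentable sets in Banach spaces*, Proc. Amer. Math. Soc. **45** (1974), 119–122.

7. R. Deville and N. Ghoussoub, *Perturbed minimization principles and applications*, Handbook of the Geometry of Banach Spaces, vol. I, North-Holland, Amsterdam, 2001, 393–435.

8. R. Deville, G. Godefroy, and V. Zizler, *Smoothness and renormings in Banach spaces*, Pitman Monographs Surveys Pure Appl. Math., vol. 64, Longman, Harlow, 1993.

9. I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

10. M. Fabian, *Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss*, Acta Univ. Carolin. Math. Phys. **30** (1989), no. 2, 51–56.

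11. M. Fabian and B. S. Mordukhovich, *Nonsmooth characterizations of Asplund spaces and smooth variational principles*, Set-Valued Anal. **6** (1998), 381–406.

12. N. Ghoussoub and B. Maurey, *$G_\delta$-embeddings in Hilbert space*, J. Funct. Anal. **61** (1985), 72–97.

13. R. E. Huff and P. D. Morris, *Geometric characterizations of the Radon-Nikodým property in Banach spaces*, Studia Math. **56** (1976), 157–164.

14. B. S. Mordukhovich, *Variational analysis and generalized differentiation* I: *Basic theory*, Springer, Berlin, 2006.

15. B. S. Mordukhovich and Y. Shao, *Extremal characterizations of Asplund spaces*, Proc. Amer. Math. Soc. **124** (1996), 197–205.

16. R. V. Shvydkoy, *Geometric aspects of the Daugavet property*, J. Funct. Anal. **176** (2000), 198–212.

17. C. Stegall, *Optimization of functions on certain subsets of Banach spaces*, Math. Ann. **236** (1978), 171–176.

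18. W. Szlenk, *The non-existence of a separable reflexive Banach space universal for all separable reflexive Banach spaces*, Studia Math. **30** (1968), 53–61.
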